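\documentclass[aps,pre,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Sharp Scaling Inequality for Correlations, Relaxation,\\ and Non-Markovian History Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power-law autocorrelations are often read as evidence of long memory, although even Markov processes can produce them. We determine what they imply about the dynamical information $I_k$, the information that the state $k$ steps back adds to a prediction of the present. Consider any stationary process in which windows of length $\ell$ relax, in the sense of maximal correlation, within a time of order $\ell^z$. We prove that if $I_k=O(k^{-\gamma})$ with $\gamma>2$, then every bounded observable has autocorrelation $C(k)=O(k^{-\gamma/2}+k^{-(\gamma-2)/z})$. Autocorrelations decaying as $k^{-\beta}$ therefore force $\gamma\le\max\{2\beta,\,2+z\beta\}$. Finite-state processes attain the bound for every $\gamma>2$ and $z\ge1$. The copy model of Leighton and Lynn attains the first term, and a process of repeated bouts attains the second. If $C(k)\sim ck^{-\beta}$ with $\beta>1$, and either $2\beta>2+z\beta$ or the process is $\rho$-mixing, we also obtain the optimal amplitude, $\limsup I_k/C(k)^2\ge1/(2\chi^2)$, where $\chi$ is the sum of the autocorrelations over all lags.
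\end{abstract}

\maketitle

\section{Introduction}

Correlations that decay as a power of time are observed in many living systems, from neural activity~\cite{linkenkaer} to animal behavior~\cite{bialek}. They are easy to measure, and they suggest that the dynamics depend on the distant past. The dependence itself is much harder to measure. Leighton and Lynn~\cite{LL1,LL2} quantify it by the $k^\text{th}$-order dynamical information
\begin{equation}
I_k=I[x_0;x_k\,|\,x_1,\ldots,x_{k-1}],
\end{equation}
which is minus the second difference of the block entropy~\cite{crutchfield}. Estimating $I_k$ directly takes an amount of data exponential in $k$, and they ask for scalable ways to bound it~\cite{LL2}.

Do autocorrelations provide such a bound? In the copy model of Ref.~\cite{LL1}, approximate calculations indicate that $I_k$ decays as the square of the history dependence, while autocorrelations can be misleading over a long range of lags. Without any assumption the answer is no, since Markov processes on infinite state spaces can have power-law autocorrelations and $I_k=0$ for all $k>1$~\cite{LL2}.

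The positive results that we know of require special structure. For Gaussian processes, $I_k$ is a function of the partial autocorrelation, whose asymptotics were found by Inoue under monotonicity conditions~\cite{inoue}. For weakly correlated additive binary chains, Melnik and Usatenko approximate the conditional entropy by a sum of squared autocorrelations~\cite{melnik}. For chains of infinite order, correlations have been bounded in terms of the largest effect that the remote past can have on a transition probability~\cite{BFG,gallesco}. That worst-case quantity is not controlled by $I_k$, which averages over histories. Indeed, Marzen and Crutchfield showed that renewal processes can combine nonsummable correlations with finite information between past and future~\cite{marzen}.

In this article, we answer the question under a single assumption: windows of length $\ell$ lose a fixed fraction of their maximal correlation within a time of order $\ell^z$. If the autocorrelation decays as $k^{-\beta}$ and the dynamical information as $k^{-\gamma}$, we prove that
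\begin{equation}\label{eq:main}
\gamma\le\max\{2\beta,\;2+z\beta\}
\end{equation}
(Theorem~\ref{thm:main}). We assume no linearity, positivity, or continuity of the transition probabilities. For pure power laws in the regime where the first term dominates, we also find the least possible amplitude of $I_k$ (Theorem~\ref{thm:amp}). Finally, we show that for $\gamma>2$ there is no other constraint on the two exponents (Theorem~\ref{thm:sharp}).

The two terms in Eq.~\eqref{eq:main} correspond to two mechanisms. A dependence can be weak and always present, as in the copy model, and its information is then quadratic in the correlation it produces. Or it can be strong and rare, as in a long bout of rest, and its information is then linear in the probability of the bout.

\section{Correlations and Relaxation}

Let $x_t$, $t\in\mathbb Z$, be a stationary process with values in a finite set or any standard Borel space. We write $x_A$ for the states at a set of times $A$. Angle brackets denote averages, $\av{F|x_A}$ is a conditional average, and $\|F\|=\av{F^2}^{1/2}$. Information is measured in nats. The letter $K$ denotes constants that may change from line to line, and $\asymp$ means equality up to constant factors. The autocorrelation of a bounded observable $f$ is
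\begin{equation}
C(k)=\av{f(x_0)f(x_k)}-\av{f(x_0)}^2 .
\end{equation}

The \emph{maximal correlation} between two blocks of states is the supremum of the correlation coefficient between a square-integrable function of one and a square-integrable function of the other.

\begin{definition}
The process \emph{relaxes with exponent} $z\ge1$ if there are constants $r<1$ and $K_0\ge1$ such that the maximal correlation between $x_{[1,\ell]}$ and $x_{[\tau+1,\tau+\ell]}$ is at most $r$ whenever $\ell\ge1$ and $\tau\ge K_0\ell^z$.
\end{definition}

This condition excludes features that can be read from a short window and yet stay almost perfectly frozen for a very long time. It becomes weaker as $z$ increases. Let $r(n)$ be the maximal correlation between $x_{\le0}$ and $x_{\ge n}$. If $r(n)<1$ for even one $n$, then the process relaxes with $z=1$. This includes all processes with $r(n)\to0$, which are called \emph{$\rho$-mixing}~\cite{bradley}. The condition alone imposes no power-law rate on correlations: Sec.~\ref{sec:bout} gives examples with $z=1$ and arbitrarily small $\beta>0$.

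Relaxation survives coarse-graining. Suppose that each consecutive block of a fixed length is replaced by a function of that block and of independent noise. Windows of the new process are then noisy functions of proportionally longer windows of the old one, so the new process relaxes with the same $z$.

To verify relaxation in examples we use a standard inequality~\cite{bradley}. If the conditional law of one block given the other is almost surely within total variation distance $\phi$ of its marginal law, then
\begin{equation}\label{eq:phi}
\text{maximal correlation}\le2\sqrt\phi .
\end{equation}

\section{General Bounds}

In this section, we derive results that hold for any relaxing process.

\begin{theorem}\label{thm:main}
Suppose that a stationary process relaxes with exponent $z$ and that $I_k=O(k^{-\gamma})$ as $k\to\infty$, with $\gamma>2$. Then for all bounded $f$ and $g$,
\begin{equation}\label{eq:thm}
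\av{f(x_0)g(x_k)}-\av{f(x_0)}\av{g(x_k)}=O\big(k^{-\gamma/2}+k^{-(\gamma-2)/z}\big).
\end{equation}
In particular, Eq.~\eqref{eq:main} holds whenever $\limsup_k k^\beta|C(k)|>0$.
\end{theorem}

The proof has three steps. We compare the process with Markov approximations, use relaxation to show that it forgets its past, and then split a correlation into contributions from separate length scales.

\subsection{Markov approximations}

Let $A$, $W$, $B$ be adjacent intervals of time, in that order. The outer intervals may be empty or infinite. Applying the chain rule first in $B$ and then in $A$ gives
\begin{equation}\label{eq:chain}
D\equiv I[x_A;x_B\,|\,x_W]=\sum_{u\in A}\sum_{v\in B}I_{v-u}.
\end{equation}
When $W$ has length $\ell$ and $A,B$ are half-lines, this equals
\begin{equation}
M(\ell)\equiv\sum_{k>\ell}(k-\ell)I_k ,
\end{equation}
which is $O(\ell^{2-\gamma})$ under the hypothesis of Theorem~\ref{thm:main}.

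Let $P$ be the law of $(x_A,x_W,x_B)$. Its \emph{Markov approximation across $W$} is the law $Q$ that agrees with $P$ on $(x_A,x_W)$ and on $(x_W,x_B)$ and makes $x_A$ and $x_B$ independent given $x_W$. The relative entropy of $P$ with respect to $Q$ is $D$. For bounded $F(x_A,x_W)$ and $G(x_W,x_B)$,
\begin{equation}\label{eq:Q}
\av{FG}_Q=\big\langle\av{F|x_W}\av{G|x_W}\big\rangle .
\end{equation}
If $|F|\le1$, and $T$ is any function of the three blocks with $|T|\le1$, then
\begin{subequations}
\begin{align}
\|\av{F|x_W,x_B}-\av{F|x_W}\|^2&\le2D,\label{eq:pinsker}\\
\big|\,\|T\|-\|T\|_Q\big|&\le\sqrt D,\label{eq:hell1}\\
|\av{T}-\av{T}_Q|&\le2\sqrt D\,\|T\|+D.\label{eq:hell2}
\end{align}
\end{subequations}
The first line is Pinsker's inequality for the conditional law of $x_A$. The others use the Hellinger bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le D$~\cite{polyanskiy}. Equation~\eqref{eq:hell1} is the triangle inequality for $T\sqrt{dP}$ and $T\sqrt{dQ}$. The Cauchy--Schwarz inequality gives $|\av T-\av T_Q|\le\sqrt D(\|T\|+\|T\|_Q)$, which with Eq.~\eqref{eq:hell1} yields Eq.~\eqref{eq:hell2}.

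\subsection{Loss of memory}

For $n\ge1$, let $\delta(n)$ be the smallest number such that
\begin{equation}
\|\av{F|x_{\ge n}}-\av F\|\le\delta(n)\quad\text{for all }F(x_{\le0})\text{ with }|F|\le1,
\end{equation}
both for the process and for its time reversal. Set $\delta(0)=1$. The function $\delta$ is nonincreasing.

For a Markov chain, a maximal correlation below one at a single lag implies exponential loss of memory~\cite{bradley}. The next lemma is an approximate version of that classical argument. Its last step, which upgrades a weak decay estimate to a sharp one, has analogues for spin systems with long-range interactions~\cite{henderson}.

\begin{lemma}\label{lem:forget}
Under the hypotheses of Theorem~\ref{thm:main}, $\delta(n)^2=O(n^{-q})$, where $q=(\gamma-2)/z$.
\end{lemma}

\begin{proof}
Fix $\ell$, let $\tau=\lceil K_0\ell^z\rceil$, and put $\varepsilon=\sqrt{2M(\ell)}$. For $F(x_{\le0})$ with $|F|\le1$ and for $t\ge1$, define
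\[
F_t=\av{F|x_{\ge t}}-\av F,\qquad G_t=\av{F|x_{[t,t+\ell)}}-\av F .
\]
Equation~\eqref{eq:pinsker} gives $\|F_t-G_t\|\le\varepsilon$. Now $G_{t+\tau}$ is the conditional average of $F_t$ given the window $[t+\tau,t+\tau+\ell)$. Replacing $F_t$ by $G_t$, which is a centered function of one window, and using relaxation, we get
\[
\|G_{t+\tau}\|\le r\|G_t\|+\varepsilon .
\]
We iterate this $m$ times, starting from $\|G_n\|\le\delta(n)$. Time reversal preserves both $I_k$ and relaxation, so
\begin{equation}\label{eq:iterate}
\delta(n+m\tau)\le r^m\delta(n)+\frac{2\sqrt{2M(\ell)}}{1-r}.
\end{equation}
Fix $m$ with $r^m\le2^{-1-q/2}$. For large $n$, take the largest $\ell$ with $m\tau\le n$. Then $\ell\asymp n^{1/z}$, and Eq.~\eqref{eq:iterate} gives
\[
(2n)^{q/2}\delta(2n)\le\tfrac12\,n^{q/2}\delta(n)+K .
\]
Hence $n^{q/2}\delta(n)$ is bounded along powers of two, and therefore for all $n$ by monotonicity.
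\end{proof}

Suppose that $F$ and $G$ depend only on states at distance at least $N$ to the left and to the right of $W$, respectively. Equation~\eqref{eq:Q} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:decouple}
|\av{FG}_Q-\av F\av G|\le\|F\|_\infty\|G\|_\infty\,\delta(N)^2 .
\end{equation}
Take $W=[N,2N]$, apply this to $F^2$ and $G^2$, and return to the true law with Eq.~\eqref{eq:hell1}. For $F(x_{\le0})$ and $G(x_{\ge3N})$ bounded by one, we obtain
\begin{equation}\label{eq:product}
\|FG\|\le\|F\|\,\|G\|+\delta(N)+\sqrt{M(N)} .
\end{equation}

\subsection{Autocorrelations}

A single Markov approximation changes a correlation at lag $k$ by at most $O(\sqrt{M(k)})=O(k^{1-\gamma/2})$. This is weaker than Eq.~\eqref{eq:thm}, because $M(k)$ counts dependencies between all pairs of times on the two sides of a window. We recover the loss by using a separate approximation for each pair of scales around the two observations.

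\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $f$ and $g$ have mean zero and are bounded by $1/2$. For large $k$, choose $N=2^J$ with $7N\le k<14N$, and let $I^*=\sup_{n\ge N}I_n$.

\emph{Decomposition by scale.} Set $t_0=0$, $t_i=2^{i-1}$ for $1\le i\le J+1$, and $t_{J+2}=N$. For $0\le i\le J+1$ define the martingale differences
\[
d_i=F_i-F_{i+1},\qquad F_i=\av{f(x_0)|x_{[t_i,2N]}},\qquad F_{J+2}=0 .
\]
Then $f(x_0)=\sum_id_i$, with $|d_i|\le1$ and $\|d_i\|\le\|F_i\|\le\delta(t_i)$. Reflecting time gives $g(x_k)=\sum_je_j$, where $e_j$ depends on $x_{[k-2N,\,k-t_j]}$ and obeys the same bounds. For each pair $(i,j)$, let $Q_{ij}$ be the Markov approximation with
\[
A=[t_i,t_{i+1}),\qquad W=[t_{i+1},k-t_{j+1}],\qquad B=(k-t_{j+1},k-t_j].
\]
By Eq.~\eqref{eq:chain}, its relative entropy satisfies $D\le2^{i+j}I^*$.

\emph{Correlation carried by the window.} For $i\le J$ we have $\av{d_i|x_{[t_{i+1},2N]}}=0$. Apply Eqs.~\eqref{eq:chain} and \eqref{eq:pinsker} to the intervals $A$, $[t_{i+1},2N]$, and $(2N,k-t_{j+1}]$. All lags involved exceed $N$, so
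\[
\|\av{d_i|x_W}\|\le(2^{i+1}kI^*)^{1/2}.
\]
For $i=J+1$ we use $\|\av{d_i|x_W}\|\le\delta(N)$ instead. These bounds do not depend on $j$, and their sum over $i$ is at most $KN\sqrt{I^*}+\delta(N)$. The same holds for the $e_j$. Equation~\eqref{eq:Q} then gives
\begin{equation}\label{eq:mediated}
\sum_{i,j}|\av{d_ie_j}_{Q_{ij}}|\le K\big[N^2I^*+\delta(N)^2\big].
\end{equation}

\emph{Correlation that bypasses the window.} The times on which $d_i$ and $e_j$ depend are at least $3N$ apart. Equations~\eqref{eq:hell2} and \eqref{eq:product} give
\[
|\av{d_ie_j}-\av{d_ie_j}_{Q_{ij}}|\le2\sqrt{2^{i+j}I^*}\Big[\delta(t_i)\delta(t_j)+\delta(N)+\sqrt{M(N)}\Big]+2^{i+j}I^* .
\]
Summing over $i,j$ and adding Eq.~\eqref{eq:mediated}, we arrive at
\begin{equation}\label{eq:master}
|\av{f(x_0)g(x_k)}|\le K\Big[\sqrt{I^*}\,\Big(\sum_{i=0}^{J+1}2^{i/2}\delta(t_i)\Big)^2+\delta(N)^2+M(N)+N^2I^*\Big].
\end{equation}

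\emph{Exponents.} By Lemma~\ref{lem:forget} and $q\le\gamma-2$, the last three terms are $O(k^{-q})$. If $q>1$, the sum over $i$ is bounded, so the first term is $O(k^{-\gamma/2})$. If $q\le1$, the first term is $O(k^{-\gamma/2}k^{1-q}\ln^2k)$, which is $O(k^{-q})$ because $\gamma>2$.
\end{proof}

\subsection{Amplitude of the dynamical information}

When the first term of Eq.~\eqref{eq:main} dominates, autocorrelations also bound the size of $I_k$. For $\rho$-mixing processes the same bound holds for every summable power law.

\begin{theorem}\label{thm:amp}
Suppose that a bounded observable of a stationary process has $C(k)\sim ck^{-\beta}$ with $c\ne0$ and $\beta>1$, and let $\chi=\sum_{k\in\mathbb Z}C(k)$. Assume that either
\begin{itemize}
\item[(i)] the process relaxes with exponent $z$ and $2\beta>2+z\beta$, or
\item[(ii)] the process is $\rho$-mixing.
\end{itemize}
Then
\begin{equation}\label{eq:amp}
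\limsup_{k\to\infty}\frac{I_k}{C(k)^2}\ge\frac1{2\chi^2},
\end{equation}
where the right side is infinite if $\chi=0$.
\end{theorem}

The proof (Appendix A) uses products of block sums to distinguish the process from its Markov approximation. For the Gaussian processes covered by Inoue's theorem, the partial autocorrelation is asymptotic to $C(k)/\chi$, so that $I_k\sim C(k)^2/(2\chi^2)$~\cite{inoue}. Theorem~\ref{thm:amp} shows that, under (i) or (ii), no nonlinear dynamics can sustain the same autocorrelations with a smaller amplitude of $I_k$. The bound involves only two-point statistics, and it does not depend on the relaxation constants.

\section{Extremal Processes}

We now show that these bounds are optimal by analyzing one process for each mechanism.

\subsection{Copy process}

In the copy model~\cite{LL1}, the state $x_t=\pm1$ selects a lag $k$ with probability $\rho(k)$. It then equals $x_{t-k}$ with probability $\alpha$ and $-x_{t-k}$ otherwise. This is an infinite-order discrete autoregression~\cite{jacobs}. We write $\theta=2\alpha-1\in(0,1)$ and take $\rho(k)=k^{-s}/\zeta(s)$ with $s>1$.

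\begin{proposition}\label{prop:copy}
The stationary copy process has the following properties.
\begin{itemize}
\item[(a)] The autocorrelation of $x_t$ satisfies $C(k)/\chi\sim\theta\rho(k)/(1-\theta)$, with $0<\chi<\infty$.
\item[(b)] The process is $\rho$-mixing if $s>2$ or if $\theta\le1/6$.
\item[(c)] As $\theta\to0$, $I_k\le\frac12[1+O(\theta)]\,\theta^2\rho(k)^2$ uniformly in $k$.
\end{itemize}
\end{proposition}

The proof is in Appendix B. For small $\theta$, the copy process thus has $C(k)\asymp k^{-s}$ and $I_k=O(k^{-2s})$, and it approaches equality in Eq.~\eqref{eq:amp} as $\theta\to0$.

Theorem~\ref{thm:amp} also says something new about the model itself. In either case of (b),
\begin{equation}
\limsup_{k\to\infty}\frac{I_k}{\frac12\theta^2\rho(k)^2}\ge\frac1{(1-\theta)^2}.
\end{equation}
The approximation $I_k\approx\frac12\theta^2\rho(k)^2$ of Refs.~\cite{LL1,LL2} is therefore not asymptotically exact in these cases. At $\alpha=0.9$ and $s=4$, the right side equals $25$. The approximation replaces the unobserved history by its unconditional mean, whereas the oldest observed state also carries information about its unobserved neighbors.

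\subsection{Bout process}\label{sec:bout}

Fix $p>0$ and $z\ge1$, and divide time into independent, identically distributed \emph{epochs}. Each epoch draws a fair sign and, independently, a scale $L\in\{1,2,4,\ldots\}$ with probability $\nu(L)\propto L^{-p-z}$. It consists of \emph{bouts} whose lengths are independent and uniform on $\{L,\ldots,2L-1\}$. After each bout, the epoch ends with probability $L^{1-z}$.

An epoch of scale $L$ has mean duration of order $L^z$. The overall mean duration is therefore finite, and we take the stationary version of the process. The state $x_t$ consists of the current sign and a mark $m_t$. The mark is $2$ if an epoch starts at $t$, $1$ if any other bout starts at $t$, and $0$ otherwise. There are thus at most six states. For $z=1$ each epoch is a single bout, and the marks form a heavy-tailed renewal process of the kind studied in Ref.~\cite{marzen}.

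\begin{proposition}\label{prop:bout}
The bout process relaxes with exponent $z$ and has $I_k=O(k^{-2-p})$. Its sign has autocorrelation $C(k)\asymp k^{-p/z}$.
\end{proposition}

The proof is in Appendix C. The idea is that epochs of scale $L$ occupy a fraction of order $L^{-p}$ of the time. They keep the sign correlated for about $L^z$ steps, but their scale can be read from a single bout, so they contribute to $I_k$ only for $k$ up to order $L$.

\subsection{Attainable exponents}

Define $\beta^*=\sup\{\beta:C(k)=O(k^{-\beta})\}$ and $\gamma^*=\sup\{\gamma:I_k=O(k^{-\gamma})\}$.

\begin{theorem}\label{thm:sharp}
Fix $z\ge1$.
\begin{itemize}
\item[(a)] For every $\gamma>2$, some stationary process with at most six states relaxes with exponent $z$, has $I_k=O(k^{-\gamma})$, and has an observable with $C(k)\asymp k^{-\gamma/2}+k^{-(\gamma-2)/z}$.
\item[(b)] A pair with $0<\beta^*<\infty$ and $\gamma^*>2$ occurs for an observable of some stationary finite-state process relaxing with exponent $z$ if and only if $\gamma^*\le\max\{2\beta^*,2+z\beta^*\}$.
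\item[(c)] In either case of Theorem~\ref{thm:amp}, and for every admissible $\beta$, the constant $1/2$ cannot be increased.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\gamma/2\le(\gamma-2)/z$, take the copy process with $s=\gamma/2$ and small $\theta$. Otherwise take the bout process with $p=\gamma-2$.

(b) Necessity is Theorem~\ref{thm:main}. The same theorem shows that the process in (a) has $\gamma^*=\gamma$ exactly, so every point on the boundary is attained. For an interior point, take the boundary process with the required $\beta^*$. Run it alongside an independent boundary process with the required $\gamma^*$, and use the observable of the first. The dynamical informations add, so the smaller exponent prevails. The maximal correlation for a pair of independent processes is the larger of the two maximal correlations~\cite{witsenhausen}, so the pair relaxes with exponent $z$.

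(c) Take $s=\beta$ in Proposition~\ref{prop:copy} and let $\theta\to0$.
\end{proof}

\section{Discussion}

Autocorrelations and history dependence are related in one direction. Dependencies can be invisible to an autocorrelation, which is why the interior of the region in Theorem~\ref{thm:sharp} is attained. But in a process that relaxes in polynomial time, a power-law autocorrelation prevents the dynamical information from decaying faster than a definite power. Because relaxation survives coarse-graining, this applies to every block coarse-graining that retains the power law.

The result bears on the fly recordings analyzed in Ref.~\cite{LL2}, where fits give $\beta\approx0.18$ and $\gamma\approx2.3$. For $z=1$, Eq.~\eqref{eq:main} permits at most $\gamma\approx2.18$. If both fitted laws continued indefinitely in a stationary process, it could relax only with $z\gtrsim1.7$. The measured exponents are close to those of the bout process and far from the relation $\gamma=2\beta$ of the copy process. This comparison is only suggestive, since $I_k$ was measured for $k\lesssim20$ and our theorems are asymptotic.

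Our lower bounds concern the upper envelope of $I_k$ and do not assert that it is large at every lag. We have not determined the best amplitude on the branch $\gamma=2+z\beta$, nor whether binary processes attain that branch for every $z$. It would also be valuable to estimate $z$ from data, since Eq.~\eqref{eq:main} would then constrain history dependence at lags far beyond the reach of direct estimation.

\section*{End Matter}

\section*{Appendix A: Proof of the amplitude bound}

Suppose that $I_k\le\kappa k^{-2\beta}$ for all large $k$. It suffices to show that
\begin{equation}\label{eq:goal}
\kappa\ge\lambda c-\tfrac12\lambda^2\chi^2\quad\text{for all real }\lambda,
\end{equation}
since maximizing over $\lambda$ gives Eq.~\eqref{eq:amp}. Lemma~\ref{lem:forget} applies with $q=(2\beta-2)/z$, where $z=1$ in case (ii).

\subsection*{A.1 \,\,\,Block sums}

Center the observable $f$. Fix integers $N,J\ge1$, let $L\to\infty$, and write $\varepsilon=L^{1-\beta}$. Take $W=[1,NL]$, and for $1\le i,j\le J$ define
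\[
U_i=\frac1{\sqrt L}\sum_{-(i+1)L<t\le-iL}f(x_t),\qquad
V_j=\frac1{\sqrt L}\sum_{(N+j)L<t\le(N+j+1)L}f(x_t).
\]
These blocks lie at distance at least $L$ from $W$. Since $C$ is summable and $C(k)\sim ck^{-\beta}$,
\begin{equation}\label{eq:moments}
\av{U_iU_{i'}}\to\chi\,\mathbf 1_{i=i'},\qquad
\av{V_jV_{j'}}\to\chi\,\mathbf 1_{j=j'},\qquad
\av{U_iV_j}=[c\,w_{ij}+o(1)]\,\varepsilon,
\end{equation}
where $w_{ij}=\int_0^1\!\int_0^1(N+i+j+u+v)^{-\beta}\,du\,dv$.

We may assume that the $U_i$ and $V_j$ are centered and bounded by a number $b=b(L)$ with
\begin{equation}\label{eq:b}
b^2\varepsilon\to0,\qquad b^2\delta(L)^2=o(\varepsilon).
\end{equation}
In case (i), take $b=K\sqrt L$. The assumption $2\beta>2+z\beta$ gives $\beta>2$ and $q>\beta$, which imply the two conditions.

In case (ii), we use Shao's moment inequality~\cite{shao}. For a bounded centered $\rho$-mixing sequence and any $m\ge2$, it gives
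\[
\av{|U_i|^m}\le K_m\exp\Big(K_m\sum_{0\le n\le\log_2L}r(2^n)^{2/m}\Big)=L^{o(1)},
\]
and likewise for $V_j$. Truncate each variable at $L^{(\beta-1)/4}$ and recenter it. In $L^2$ this changes it by less than any power of $1/L$, so Eq.~\eqref{eq:moments} is preserved. Now $b^2=4\varepsilon^{-1/2}$ and $\delta(L)^2=O(\varepsilon^2)$, so Eq.~\eqref{eq:b} holds.

\subsection*{A.2 \,\,\,Variational bound}

Let $T=\sum_{i,j}w_{ij}U_iV_j$ and $\Omega=\sum_{i,j}w_{ij}^2$. Let $Q$ be the Markov approximation across $W$, with half-lines on either side. Apply Eq.~\eqref{eq:decouple} to each term of $T$ and of $T^2$. The errors are $O(b^2\delta(L)^2)=o(\varepsilon)$ and $O(b^4\delta(L)^2)=o(1)$, respectively. Together with Eq.~\eqref{eq:moments}, this gives
\[
\av T=[c\,\Omega+o(1)]\,\varepsilon,\qquad\av T_Q=o(\varepsilon),\qquad\av{T^2}_Q=\chi^2\Omega+o(1).
\]
The Donsker--Varadhan inequality~\cite{polyanskiy} states that $M(NL)\ge\lambda\varepsilon\av T-\ln\av{e^{\lambda\varepsilon T}}_Q$. By Eq.~\eqref{eq:b}, $\varepsilon T\to0$ uniformly, so we may expand the exponential to second order:
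\[
M(NL)\ge\big(\lambda c-\tfrac12\lambda^2\chi^2\big)\,\Omega\,\varepsilon^2+o(\varepsilon^2).
\]
On the other hand, the assumed bound on $I_k$ gives
\[
M(NL)\le[\kappa+o(1)]\,\frac{N^{2-2\beta}\,\varepsilon^2}{(2\beta-1)(2\beta-2)}.
\]
Since $w_{ij}\ge(N+2+i+j)^{-\beta}$, comparison with an integral shows that
\[
\lim_{J\to\infty}\Omega\ge\frac{(N+4)^{2-2\beta}}{(2\beta-1)(2\beta-2)}.
\]
Letting $L$, then $J$, then $N$ tend to infinity proves Eq.~\eqref{eq:goal}. \qed

\section*{Appendix B: Calculations for the copy process}

Equivalently, each $x_t$ copies $x_{t-k}$ exactly with probability $\theta\rho(k)$, and is a fresh fair sign with probability $1-\theta$. Following the copies backward defines an ancestral line, as in Ref.~\cite{HS}. Each line ends after finitely many steps. This constructs the stationary process, and shows that it is the limit of the process started from any fixed history in the distant past. We write $Y(t)=\sum_{k\ge1}\rho(k)x_{t-k}$, so that $\av{x_t|x_{<t}}=\theta Y(t)$.

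\subsection*{B.1 \,\,\,Autocorrelations}

The innovations $\xi_t=x_t-\theta Y(t)$ are martingale differences with conditional variance in $[1-\theta^2,1]$. Let $\sigma^2=\av{\xi_t^2}$. Iterating their definition gives
\[
x_t=\sum_{k\ge0}G(k)\,\xi_{t-k},\qquad G=\sum_{m\ge0}\theta^m\rho^{*m},
\]
where $\rho^{*m}$ is the $m$-fold convolution and $\sum_kG(k)=1/(1-\theta)$. For fixed $m\ge1$ we have $\rho^{*m}(k)\sim m\rho(k)$. Also $\rho^{*m}(k)\le m^{s+1}\rho(k)$, because one of the $m$ steps is at least $k/m$. Dominated convergence gives $G(k)\sim\theta\rho(k)/(1-\theta)^2$, and then
\[
C(k)=\sigma^2\sum_{j\ge0}G(j)G(j+k)\sim\frac{\sigma^2\theta\rho(k)}{(1-\theta)^3},\qquad\chi=\frac{\sigma^2}{(1-\theta)^2}.
\]
This proves Proposition~\ref{prop:copy}(a).

\subsection*{B.2 \,\,\,Relaxation}

The ancestral line of $t$ visits $t-k$ with probability $G(k)$. The states $x_{\ge n}$ are unaffected by $x_{\le0}$ unless one of their lines reaches a time $\le0$. This has probability at most $\sum_{t\ge n}\sum_{k\ge t}G(k)$, which tends to zero if $s>2$. Equation~\eqref{eq:phi} then gives $r(n)\to0$.

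Now let $s>1$ and $\theta\le1/6$. Let $F$ depend on finitely many of the states $x_{\ge n}$, and put $F_t=\av{F|x_{\le t}}$. Then $F_t-F_{t-1}=\Delta_t\xi_t$, where $\Delta_t(x_{<t})$ is half the change in $F_t$ when $x_t$ goes from $-1$ to $+1$.

Fix $i<n$ and $x_{<i}$. Let $P^\pm$ be the law of $x_{>i}$ given $x_i=\pm1$, and let a superscript $+$ on a function mean that $x_i$ is set to $+1$. Under $P^-$, the increment $F_t^+-F_{t-1}^+$ has conditional mean $-2\theta\rho(t-i)\Delta_t^+$. Summing over $t>i$ and using that $F$ does not involve $x_i$, we find
\[
\Delta_i=\theta\sum_{t>i}\rho(t-i)\,\av{\Delta_t^+}_{P^-}.
\]
Multiplying the ratios of the transition probabilities gives $dP^-/dP^+\le e^{2\theta/(1-\theta)}$. Moreover, $x_i=+1$ has conditional probability at least $(1-\theta)/2$. For $\theta\le1/6$ these two facts give $\av{(\Delta_t^+)^2}_{P^-}\le4\av{\Delta_t^2|x_{<i}}$. Hence
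\[
\|\Delta_i\|\le2\theta\sum_{t>i}\rho(t-i)\|\Delta_t\|\qquad(i<n).
\]
Backward induction on $i$ yields $\|\Delta_i\|\le\sum_{t\ge n}\tilde G(t-i)\|\Delta_t\|$, where $\tilde G=\sum_{m\ge0}(2\theta)^m\rho^{*m}$ is summable. Since $F_t\to\av F$ as $t\to-\infty$, Young's convolution inequality gives
\[
\operatorname{Var}F_0\le\sum_{i\le0}\|\Delta_i\|^2\le\Big(\sum_{k\ge n}\tilde G(k)\Big)^2\,\frac{\operatorname{Var}F}{1-\theta^2}.
\]
Such functions $F$ are dense, so $r(n)\to0$. This proves Proposition~\ref{prop:copy}(b).

\subsection*{B.3 \,\,\,Dynamical information}

Fix $x_{[1,k-1]}=w$, and let $\av{\cdot}_\pm$ denote averages given $w$ and $x_0=\pm1$. We first show that, uniformly in $k$ and $w$,
\begin{equation}\label{eq:dob}
\sum_{i<0}|\av{x_i}_+-\av{x_i}_-|=O(\theta).
\end{equation}
We use Dobrushin's comparison theorem~\cite{georgii} for two positive laws on finitely many spins. Let $c_{ij}$ bound the change, in total variation, of the conditional law of spin $i$ given the rest when spin $j$ is flipped. Let $b_i$ bound the distance between the two conditional laws of spin $i$. If the row sums of $c$ are less than one, then the two means of spin $i$ differ by at most $2\sum_{m\ge0}(c^mb)_i$.

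Start the process at time $-R$ from a fixed history. The law of $x_{[-R,k-1]}$ has log-weight $\sum_t\ln[1+\theta x_tY(t)]$. For $i<j$ and $\theta\le1/2$, its mixed difference in $x_i$ and $x_j$ is at most
\[
K\theta\rho(j-i)+K\theta^2\sum_{t>j}\rho(t-i)\rho(t-j)\le2K\theta\rho(j-i),
\]
because $\rho$ is decreasing. For the two conditional laws of $x_{[-R,-1]}$ we may therefore take $c_{ij}=K\theta\rho(|i-j|)$ and $b_i=K\theta\rho(|i|)$. The row and column sums of $c$, and the sum of $b$, are all $O(\theta)$. Summing the comparison bound over $i$ and letting $R\to\infty$ proves Eq.~\eqref{eq:dob} by Fatou's lemma.

Now put $y_\pm=\av{x_k}_\pm\in[-\theta,\theta]$. By Eq.~\eqref{eq:dob} and the monotonicity of $\rho$,
\[
\frac{y_+-y_-}2=\theta\rho(k)+\frac\theta2\sum_{i<0}\rho(k-i)\big(\av{x_i}_+-\av{x_i}_-\big)=[1+O(\theta)]\,\theta\rho(k).
\]
The entropy of a spin with mean $y$ has second derivative $-1/(1-y^2)$. By Taylor's theorem,
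\[
I[x_0;x_k\,|\,w]\le\frac{\operatorname{Var}(y_{x_0}|w)}{2(1-\theta^2)}\le\frac{(y_+-y_-)^2}{8(1-\theta^2)}.
\]
Averaging over $w$ proves Proposition~\ref{prop:copy}(c). \qed

\section*{Appendix C: Calculations for the bout process}

Let $T$ be the duration of an epoch and $\mu=\av T$. An epoch of scale $L$ has $L^{z-1}$ bouts on average. A bout of scale $L$ therefore starts at a given time with probability
\[
\lambda(L)=\nu(L)L^{z-1}/\mu\propto L^{-p-1}.
\]
Its length has law $\varphi_L(u)=L^{-1}\mathbf 1_{L\le u<2L}$ and tail $S_L(u)=\sum_{v\ge u}\varphi_L(v)$. Its opening mark and the next nonzero mark each have the law
\[
\pi_L(2)=L^{1-z},\qquad\pi_L(1)=1-L^{1-z}.
\]
These two marks and the length are independent, because the number of bouts is geometric. If the opening mark is $1$, the preceding bout has the same scale. Its length and opening mark are again independent, with laws $\varphi_L$ and $\pi_L$.

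\subsection*{C.1 \,\,\,Autocorrelations}

Signs in different epochs are independent, so $C(k)$ is the probability that times $0$ and $k$ share an epoch:
\[
C(k)=\av{(T-k)_+}/\mu .
\]
For a lower bound, keep only the smallest scale with $L^z\ge2k$. Since $\av{T|L}\ge L^z$, we get $C(k)\ge\nu(L)L^z/(2\mu)\asymp k^{-p/z}$. For an upper bound, $T$ is at most $2L$ times a geometric variable of mean $L^{z-1}$, so $\av{T^m|L}\le K_mL^{zm}$. With $m>1+p/z$,
\[
C(k)\le K\sum_LL^{-p}\min\{1,(L^z/k)^{m-1}\}=O(k^{-p/z}).
\]

\subsection*{C.2 \,\,\,Dynamical information}

Let $k$ be large, and condition on $x_{[1,k-1]}$. If this window contains the start of an epoch, then $x_0$ and $x_k$ are conditionally independent. The same is true if it contains two marks equal to $1$ and none equal to $2$, since it then reveals the scale, the sign, and the start of the current bout.

Two kinds of mark pattern $w$ remain. The pattern $w_0$ has no nonzero mark. The pattern $w_u$, for $1\le u<k$, has a single mark $1$ at time $u$, and occurs only if $z>1$. In both cases the sign at time $0$ is known, and the sign at time $k$ is either known or, if $m_k=2$, an independent coin. Thus
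\begin{equation}\label{eq:Isum}
I_k=\sum_{u=0}^{k-1}P(w_u)\,I[m_0;m_k\,|\,w_u].
\end{equation}

For $a,b\in\{1,2\}$, the pattern $w_0$ has
\begin{align*}
P(w_0)&=\sum_L\lambda(L)\sum_{u\ge k}S_L(u),\\
P(w_0,m_0=a)=P(w_0,m_k=a)&=\sum_L\lambda(L)\pi_L(a)S_L(k),\\
P(w_0,m_0=a,m_k=b)&=\sum_L\lambda(L)\pi_L(a)\pi_L(b)\varphi_L(k).
\end{align*}
For $u\ge1$ and $v=k-u$,
\[
P(w_u)=\sum_L\lambda(L)\pi_L(1)S_L(u)S_L(v).
\]
Here, imposing $m_0=a$ replaces $S_L(u)$ by $\pi_L(a)\varphi_L(u)$, and imposing $m_k=b$ replaces $S_L(v)$ by $\pi_L(b)\varphi_L(v)$.

Only scales $L>k/4$ contribute to these sums, and the smallest scale above $2k$ supplies lower bounds on the pattern probabilities. Therefore $P(w_0)\asymp k^{-p}$, and $P(w_u)\asymp k^{-p-1}$ uniformly in $u\ge1$ when $z>1$. Given any of these patterns, each of the events $m_0\ne0$ and $m_k\ne0$ has probability $O(k^{-1})$, and their intersection has probability $O(k^{-2})$.

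Write
\[
I[m_0;m_k\,|\,w]=\sum_{a,b=0}^2P(a,b|w)\ln R_{ab},\qquad R_{ab}=\frac{P(a,b|w)}{P(m_0=a|w)\,P(m_k=b|w)}.
\]
If exactly one of $a,b$ is zero, then $P(a,b|w)=O(k^{-1})$ and $R_{ab}\le1+O(k^{-1})$. Inclusion--exclusion gives $R_{00}\le1+O(k^{-2})$. These terms therefore contribute at most $Kk^{-2}$.

If $a,b\ne0$, then $P(a,b|w)$ is either zero or comes from a single scale $L\asymp k$. We bound $R_{ab}$ by keeping one scale in each marginal probability.
\begin{itemize}
\item For $w_0$, the scale satisfies $L\le k<2L$, and we keep the scale $2L$. Since $S_{2L}(k)=1$ and $\pi_{2L}(a)\ge2^{1-z}\pi_L(a)$, this gives $R_{ab}\le K$.
\item For $w_u$, the scale satisfies $L\le u,v<2L$, so it is determined by $k$. Keeping that same scale gives $R_{ab}\le K/[S_L(u)S_L(v)]$. Moreover,
\[
\sum_{L\le u<2L}\ln\frac1{S_L(u)}=\sum_{d=1}^L\ln\frac Ld\le L .
\]
\end{itemize}
Inserting these estimates into Eq.~\eqref{eq:Isum},
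\[
I_k\le Kk^{-2}\big(k^{-p}+k\cdot k^{-p-1}\big)=O(k^{-2-p}).
\]

\subsection*{C.3 \,\,\,Relaxation}

Condition on any value $w$ of $x_{[1,\ell]}$ that has positive probability, and let $L$ be the scale of the epoch in progress at time $\ell$. If $w$ contains the starts of two bouts of that epoch, then $L\le\ell$. Otherwise, for $L\ge2\ell$, the posterior weight of $L$ is proportional to one of the following:
\begin{itemize}
\item $\lambda(L)\pi_L(2)$, if the last nonzero mark is $2$;
\item $\lambda(L)\pi_L(1)$, if the only nonzero mark is a single $1$;
\item $\lambda(L)\sum_{u>\ell}S_L(u)\asymp L^{-p}$, if all marks are zero.
\end{itemize}
In each case, the weight of $L$ relative to the smallest scale $L_0\ge2\ell$ is at most $K(L/L_0)^{-p}$. Thus $P(L>\Lambda\ell\,|\,w)\le K\Lambda^{-p}$ for $\Lambda\ge2$, uniformly in $\ell$ and $w$.

Given $L$ and $w$, the mean time until the next epoch starts is at most $2L^z$. By Markov's inequality, for each $\eta>0$ there is a constant $K_\eta$ such that an epoch starts in $(\ell,\ell+K_\eta\ell^z]$ with conditional probability at least $1-\eta$.

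The epoch duration has finite mean, and it is aperiodic because it can equal one. By the renewal theorem~\cite{thorisson}, the law of the whole future, viewed $n$ steps after an epoch starts, is within total variation distance $\eta$ of the stationary law for all $n\ge n_\eta$. Hence for $\tau\ge(1+K_\eta+n_\eta)\ell^z$, the conditional law of $x_{[\tau+1,\tau+\ell]}$ given $w$ is within $2\eta$ of its marginal law. Taking $\eta=1/32$ in Eq.~\eqref{eq:phi} gives relaxation with $r=1/2$. This completes the proof of Proposition~\ref{prop:bout}. \qed

\begin{thebibliography}{99}
\bibitem{linkenkaer} K. Linkenkaer-Hansen, V. V. Nikouline, J. M. Palva, and R. J. Ilmoniemi, Long-range temporal correlations and scaling behavior in human brain oscillations, J. Neurosci. \textbf{21}, 1370 (2001).
\bibitem{bialek} W. Bialek and J. W. Shaevitz, Long timescales, individual differences, and scale invariance in animal behavior, Phys. Rev. Lett. \textbf{132}, 048401 (2024).
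\bibitem{LL1} M. P. Leighton and C. W. Lynn, Tractable model for tunable non-Markovian dynamics, arXiv:2512.13936 (2025).
\bibitem{LL2} M. P. Leighton and C. W. Lynn, Decomposing non-Markovian history dependence, arXiv:2512.13933 (2025).
\bibitem{crutchfield} J. P. Crutchfield and D. P. Feldman, Regularities unseen, randomness observed: Levels of entropy convergence, Chaos \textbf{13}, 25 (2003).
\bibitem{inoue} A. Inoue, AR and MA representation of partial autocorrelation functions, with applications, Probab. Theory Relat. Fields \textbf{140}, 523 (2008), Theorem 6.1.
\bibitem{melnik} S. Melnik and O. Usatenko, Entropy of finite random binary sequences with weak long-range correlations, Phys. Rev. E \textbf{90}, 052106 (2014).
\bibitem{BFG} X. Bressaud, R. Fern\'andez, and A. Galves, Decay of correlations for non H\"olderian dynamics. A coupling approach, Electron. J. Probab. \textbf{4}, no.~3 (1999).
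\bibitem{gallesco} C. Gallesco and D. Y. Takahashi, Mixing rates for potentials of non-summable variations, Ergodic Theory Dynam. Systems \textbf{42}, 2823 (2022).
\bibitem{marzen} S. E. Marzen and J. P. Crutchfield, Statistical signatures of structural organization: The case of long memory in renewal processes, Phys. Lett. A \textbf{380}, 1517 (2016).
\bibitem{bradley} R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. \textbf{2}, 107 (2005).
\bibitem{polyanskiy} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning} (Cambridge University Press, 2025).
\bibitem{henderson} C. Henderson and G. Menz, Equivalence of a mixing condition and the LSI in spin systems with infinite range interaction, arXiv:1410.3924 (2014).
\bibitem{jacobs} P. A. Jacobs and P. A. W. Lewis, Stationary discrete autoregressive-moving average time series generated by mixtures, J. Time Ser. Anal. \textbf{4}, 19 (1983).
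\bibitem{witsenhausen} H. S. Witsenhausen, On sequences of pairs of dependent random variables, SIAM J. Appl. Math. \textbf{28}, 100 (1975).
\bibitem{shao} Q.-M. Shao, Maximal inequalities for partial sums of $\rho$-mixing sequences, Ann. Probab. \textbf{23}, 948 (1995), Theorem 1.1.
\bibitem{HS} A. Hammond and S. Sheffield, Power law P\'olya's urn and fractional Brownian motion, Probab. Theory Relat. Fields \textbf{157}, 691 (2013).
\bibitem{georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed. (De Gruyter, 2011), Theorem 8.20.
\bibitem{thorisson} H. Thorisson, \emph{Coupling, Stationarity, and Regeneration} (Springer, 2000).
\end{thebibliography}

\end{document}
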